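\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage[colorlinks=true,citecolor=red,linkcolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\wto}{\rightharpoonup}

\theoremstyle{plain}
\newtheorem{pr}{Proposition}[section]
\newtheorem{tm}[pr]{Theorem}
\newtheorem{lm}[pr]{Lemma}
\theoremstyle{definition}
\newtheorem{ass}[pr]{Assumption}
\numberwithin{equation}{section}

\title{Preventing blow-up with arbitrarily small $L^1_tL^2_x$ controls for the mass-critical focusing nonlinear Schr\"odinger equation on $\R^d$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the mass-critical focusing nonlinear Schr\"odinger equation on $\R^d$, $d\geq1$, with an additive control. We prove that every initial datum in $L^2$, of any mass, can be steered to a global scattering solution by a smooth compactly supported control whose scale-invariant norm $L^1_tL^2_x$ is arbitrarily small. Nothing is assumed about the way in which the free solution blows up. The control is made of short pulses, at most one for each ground state mass carried by the datum, at places that depend on the datum. Below twice the ground state mass, if there is a single blow-up point, one pulse in any neighborhood of that point is enough. We also show that, for a residual set of source terms in $L^1_tL^2_x$, the data that scatter form an open and dense subset of $L^2$. Finally, on smooth bounded planar domains, we prevent blow-up at arbitrarily small cost, with a non-localized control, for $H^2$ solutions that split into ground states concentrating at distinct interior points and a remainder of subcritical mass.
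\end{abstract}

\tableofcontents

\section{Introduction}

\subsection{Blow-up for the mass-critical focusing equation}

Let $d\geq1$ and $q=2+4/d$. This article deals with the equation
\begin{equation}\label{eq:free}
\left\{\begin{array}{ll}
i\partial_t\psi+\Delta\psi=-|\psi|^{4/d}\psi & \text{ in }(0,T)\times\R^d,\\
\psi(0,\cdot)=\psi_0 & \text{ in }\R^d.
\end{array}\right.
\end{equation}
By \cite{CW89}, every $\psi_0\in L^2(\R^d)$ generates a unique maximal solution in $C([0,T);L^2)\cap L^q_{\rm loc}([0,T);L^q)$, whose mass $\|\psi(t)\|_{L^2}^2$ is constant. We say that $\psi$, or $\psi_0$, \emph{scatters} if $T=+\infty$ and $\psi\in L^q((0,+\infty)\times\R^d)$. In that case $e^{-it\Delta}\psi(t)$ has a limit in $L^2$ as $t\to+\infty$. In every other case, the norm of $\psi$ in $L^q((0,T)\times\R^d)$ is infinite.

Let $Q$ be the ground state, that is, the positive radial solution in $H^1(\R^d)$ of $-\Delta Q+Q=Q^{1+4/d}$. It is smooth and decays exponentially with its derivatives. Weinstein \cite{Wei83} identified its mass as the threshold for global existence in $H^1$. The corresponding statement in $L^2$ is due to Dodson.

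\begin{tm}[\cite{Dod15}]\label{tm:dodson}
If $\|\psi_0\|_{L^2}<\|Q\|_{L^2}$, then the solution of \eqref{eq:free} scatters.
\end{tm}

Above the threshold, blow-up is common. It occurs for all $H^1$ data with finite variance and negative energy \cite{Gla77}. Several regimes have been described in detail: pseudo-conformal blow-up at one or several points \cite{Mer90,BW97}, the log-log regime \cite{MR05,Rap05}, and collisions of bubbles \cite{MaR18}. The log-log regime is stable under perturbations of the datum in $H^1$ \cite{Rap05}, and for $d=2$ in every $H^s$ with $s>0$ \cite{CR09}. For large mass, no classification of singularities is known. One of the few facts valid for all data is the recent theorem of Kwak and Kwon \cite{KK26}, which excludes blow-up at the self-similar rate.

Our aim is to determine how much effort is needed to avoid these singularities in the control system
\begin{equation}\label{eq:control}
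\left\{\begin{array}{ll}
i\partial_t\psi+\Delta\psi=-|\psi|^{4/d}\psi+v & \text{ in }(0,+\infty)\times\R^d,\\
\psi(0,\cdot)=\psi_0 & \text{ in }\R^d.
\end{array}\right.
\end{equation}
The \emph{cost} of the control $v$ is $\|v\|_{L^1L^2}=\int_0^{+\infty}\|v(t)\|_{L^2}\,dt$. This norm is invariant under the scaling of the equation. Scattering for \eqref{eq:control} is defined as for \eqref{eq:free}.

\subsection{Control of blow-up at arbitrarily small cost}

The prevention of blow-up by a localized control was first studied, for this equation, by Gagnon and Le Balc'h \cite{GLB25}. On bounded domains, they consider data close to the explicit profiles of \cite{BGT03,God11}, and they build a feedback supported near the blow-up points that makes the solution global. Their feedback uses the formula for the profile, and they raise the question of arbitrary data. It works by absorbing mass until the solution lies below the ground state. Since
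\begin{equation}\label{eq:massbalance}
\big|\|\psi(t_2)\|_{L^2}-\|\psi(t_1)\|_{L^2}\big|\leq\int_{t_1}^{t_2}\|v(t)\|_{L^2}\,dt,
\end{equation}
any strategy of this kind costs at least $\|\psi_0\|_{L^2}-\|Q\|_{L^2}$.

Our first result says that on $\R^d$ the infimum of the cost is zero, for every datum.

\begin{tm}\label{tm:main}
Let $d\geq1$, $M>0$, $\delta>0$, and let $k$ be the integer part of $M/\|Q\|_{L^2}^2$. There exist $C,\eta>0$, depending only on $d$, $M$ and $\delta$, with the following property. For every $\psi_0\in L^2(\R^d)$ with $\|\psi_0\|_{L^2}^2\leq M$, there is a control $v\in C_c^\infty((0,+\infty)\times\R^d)$ such that:
\begin{enumerate}
\item $\|v\|_{L^1L^2}<\delta$.
\item $v$ is supported in at most $k$ cylinders $I_j\times B_j$. Each interval $I_j$ has length at most $\delta$, and the ball $B_j$ has radius at most $\delta$ whenever $I_j$ meets $[0,1/\delta]$.
\item For every $\widetilde\psi_0$ with $\|\widetilde\psi_0-\psi_0\|_{L^2}\leq\eta$, the solution $\psi$ of \eqref{eq:control} with datum $\widetilde\psi_0$ and control $v$ is global and scatters, with
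\[
\|\psi\|_{L^q((0,+\infty)\times\R^d)}\leq C.
\]
If moreover $\widetilde\psi_0\in H^1$, then $\psi$ is bounded in $H^1$.
\end{enumerate}
\end{tm}

Below twice the mass of the ground state, the control can be confined to a given neighborhood of the blow-up point, as in \cite{GLB25}.

\begin{tm}\label{tm:local}
Let $\|\psi_0\|_{L^2}^2<2\|Q\|_{L^2}^2$. Assume that the solution of \eqref{eq:free} blows up at a time $T<+\infty$ and at a point $x_0\in\R^d$, in the sense that
\begin{equation}\label{eq:point}
\limsup_{t\to T^-}\|\psi(t)\|_{L^2(|x-x_0|>r)}<\|Q\|_{L^2}\qquad\forall r>0.
\end{equation}
Then, for every open set $\omega\ni x_0$ and every $\delta\in(0,T)$, there is $v\in C_c^\infty((T-\delta,T)\times\omega)$ with $\|v\|_{L^1L^2}<\delta$ such that the solution of \eqref{eq:control} is global and scatters.
\end{tm}

The third result shows that scattering is generic for \eqref{eq:control}. In particular, a single control of arbitrarily small cost works for an open and dense set of data, with no bound on the mass.

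\begin{tm}\label{tm:generic}
Let $d\geq1$.
\begin{enumerate}
\item For every $\psi_0\in L^2(\R^d)$, the controls $v$ for which the solution of \eqref{eq:control} scatters form an open and dense subset of $L^1((0,+\infty);L^2(\R^d))$.
\item For every $v$ in a dense $G_\delta$ subset of $L^1((0,+\infty);L^2(\R^d))$, the data $\psi_0$ for which the solution of \eqref{eq:control} scatters form an open and dense subset of $L^2(\R^d)$.
\end{enumerate}
\end{tm}

\subsection{Comments and related results}

\begin{itemize}
\item \textbf{The control does not absorb the singularity.} By \eqref{eq:massbalance}, the $L^2$ norm changes by less than $\delta$ in Theorems \ref{tm:main} and \ref{tm:local}. The mass that was about to concentrate is dispersed by the equation itself.
\item \textbf{Instability of blow-up.} Instability was known for particular singular solutions, such as the minimal mass solution \cite{Mer92} and the Bourgain--Wang solutions \cite{MRS13}. These works perturb the initial datum only, and they rest on a precise description of the solution. Theorem \ref{tm:main} allows a perturbation at $k$ later times, and it covers all solutions. We do not know whether $v=0$ has the property stated in the second part of Theorem \ref{tm:generic}.
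\item \textbf{Choice of the norm.} In a norm that is weaker at small scales, such as $L^1_{t,x}$, a concentrating bubble can simply be erased at vanishing cost. In $L^1L^2$, erasing it costs at least $\|Q\|_{L^2}$. We claim no smallness in stronger norms, and the stability of the log-log regime suggests that none holds in $L^1H^s$ for $s>0$.
\item \textbf{Location of the control.} Our controls are open-loop, and their support depends on the datum. Global controllability from a fixed open set, with no constraint on the size of the control, is a different question. For the cubic equation on a torus, it has been addressed by Niu and Xiang \cite{NX26}.
\item \textbf{The constants.} The constants $C$ and $\eta$ come from a compactness argument and are not explicit.
\end{itemize}

\subsection{Extension to bounded planar domains}

Let now $\Omega\subset\R^2$ be a smooth bounded domain, as in \cite{GLB25}. We put $H=H^2(\Omega)\cap H^1_0(\Omega)$ and consider
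\begin{equation}\label{eq:domain}
\left\{\begin{array}{ll}
i\partial_t\psi+\Delta\psi=-|\psi|^{2}\psi+v & \text{ in }(0,+\infty)\times\Omega,\\
\psi=0 & \text{ on }(0,+\infty)\times\partial\Omega,\\
\psi(0,\cdot)=\psi_0 & \text{ in }\Omega.
\end{array}\right.
\end{equation}
No critical $L^2$ theory is available here, and dispersed mass cannot escape. We obtain a result only under a hypothesis on the free solution $\psi\in C([0,T);H)$, where $T<+\infty$. Write $Q_{\theta,\lambda,y}(x)=e^{i\theta}\lambda^{-1}Q((x-y)/\lambda)$.

\begin{ass}\label{ass}
There exist times $t_n\to T^-$, distinct points $x_1,\dots,x_k\in\Omega$, parameters $\theta_{j,n}\in\R$, $\lambda_{j,n}\to0$, $x_{j,n}\to x_j$, and $\psi^*\in L^2(\Omega)$ with $\|\psi^*\|_{L^2(\Omega)}<\|Q\|_{L^2(\R^2)}$, such that
\[
\psi(t_n)-\sum_{j=1}^kQ_{\theta_{j,n},\lambda_{j,n},x_{j,n}}\to\psi^*\quad\text{in }L^2(\Omega).
\]
\end{ass}

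The profiles of \cite{BGT03,God11} controlled in \cite{GLB25} satisfy this with $\psi^*=0$. With $k=1$, it is the usual description of log-log blow-up, see \cite{MR05,PR07}.

\begin{tm}\label{tm:domain}
Under Assumption \ref{ass}, for every $\delta>0$ there is $v\in L^1((0,+\infty);L^2(\Omega))$, vanishing for $t\leq T-\delta$ and with $\|v\|_{L^1L^2}<\delta$, such that \eqref{eq:domain} has a global solution in $C([0,+\infty);H)$.
\end{tm}

This control is not localized, it acts for all large times, and the solution that we build is not bounded in $H^1_0(\Omega)$ as $t\to+\infty$.

\subsection{Strategy of the proofs}

\textbf{A weak diverging lens.} By the pseudo-conformal symmetry, if the solution with datum $f$ lives longer than $1/(4\kappa)$, then $e^{i\kappa|x|^2}f$ scatters. This use of a quadratic phase goes back to Cazenave and Weissler \cite{CW92}. The phase changes $f$ very little when the lifespan of $f$ is much larger than the square of its width. We call such a bubble slow.

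\medskip\noindent
\textbf{Every singularity contains a slow bubble.} We consider the weak limits, modulo symmetries, of a solution that does not scatter. A minimization of the mass among them gives a solution whose orbit is precompact modulo symmetries. This step adapts the concentration-compactness arguments of \cite{Ker06,TVZ08,DKM15}. Either the closure of this orbit contains arbitrarily slow bubbles, or it contains a self-similar solution in the sense of \cite{KTV09}. The second case does not occur. At arbitrary mass, the exclusion of self-similar blow-up is due to Kwak and Kwon \cite{KK26}, who also use a Carleman inequality. We prove the form that we need in Appendix \ref{sec:app}, with an estimate of the type found in \cite{KPV03,IK04}.

\medskip\noindent
\textbf{Induction on the mass.} The slow bubble carries at least the mass of $Q$, and it decouples from the rest of the solution. One pulse disperses it. The rest has smaller mass, and its profiles are treated by induction. A second induction handles a given source term and proves Theorem \ref{tm:generic}.

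\medskip\noindent
\textbf{Bounded domains.} Here we keep the bubbles concentrated. A ground state of width $\lambda$ can be moved along a given path at cost $O(\lambda)$. We carry the bubbles close to the boundary, where the remainder can be kept away from them at small cost.

\section{Proof of the main results}

\subsection{Useful lemmas}

We set $p=1+4/d$, so that $q=p+1$ and $q'=q/p$. We write $F(\psi)=|\psi|^{p-1}\psi$, $\|\cdot\|$ for the $L^2$ norm, and $m_Q=\|Q\|^2$. For an interval $I$, let $S(I)=L^q(I\times\R^d)$, and let $S=S(\R)$ and $S_b=S((-\infty,b))$. A \emph{free wave} is a function $z(t)=e^{it\Delta}\varphi$ with $\varphi\in L^2$. Its norm $\|z\|$, and the weak convergence of free waves, refer to $\varphi$. We define
\[
[a,\varphi](t)=\one_{t>a}\,e^{i(t-a)\Delta}\varphi,\qquad \D g(t)=i\int_{-\infty}^te^{i(t-s)\Delta}g(s)\,ds.
\]
The Strichartz estimates read
\begin{equation}\label{eq:stri}
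\|e^{it\Delta}\varphi\|_S\leq C_0\|\varphi\|,\qquad\|\D g\|_S+\|\D g\|_{L^\infty L^2}\leq C_0\|g\|_{L^{q'}(\R^{1+d})},
\end{equation}
and the map $(a,\varphi)\mapsto[a,\varphi]$ is continuous from $\R\times L^2$ to $S$.

All the Cauchy problems on $\R^d$ used below have the form
\begin{equation}\label{eq:integral}
\psi=z+\D F(\psi)
\end{equation}
for some \emph{input} $z\in S$. The controlled equation with datum $\varphi$ at time $a$ has the input
\[
z(a,\varphi,v)=[a,\varphi]-i\int_a^{+\infty}[s,v(s)]\,ds.
\]
Adding $[t_1,h]$ to the input makes the solution jump by $h$ at time $t_1$. We call this an \emph{impulse}. If $z$ is a free wave and $a\in[-\infty,+\infty)$, the input $\one_{t>a}z$ gives a solution of the free equation for $t>a$, with mass $\|z\|^2$.

By \eqref{eq:stri} and the usual contraction argument, \eqref{eq:integral} has a unique maximal solution on an interval $(-\infty,T)$, which lies in $S_b$ for all $b<T$. We put
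\[
N(z)=\|\psi\|_{S_T}\in[0,+\infty].
\]
If $N(z)<+\infty$, then $T=+\infty$. For the inputs above, this means that $\psi$ scatters. By uniqueness, such a problem can be restarted from $\psi(t_0)$ at any time $t_0$ of its interval of existence.

The first lemma is the standard stability result, see \cite{TVZ08}, written for general inputs.

\begin{lm}\label{lm:stab}
For every $A\geq0$, there exist $\eta_A,C_A>0$ with the following property. Let $b\leq+\infty$, $z\in S$ and $\|\widetilde\psi\|_{S_b}\leq A$. Assume that $e=\widetilde\psi-z-\D F(\widetilde\psi)$ satisfies $\|e\|_{S_b}\leq\eta_A$. Then the solution of \eqref{eq:integral} exists on $(-\infty,b)$, and $\|\psi-\widetilde\psi\|_{S_b}\leq C_A\|e\|_{S_b}$.
\end{lm}

\begin{proof}
By \eqref{eq:stri} and H\"older's inequality, there is $\varepsilon_0>0$ such that
\[
\big\|\D\big(\one_I(F(\psi)-F(\widetilde\psi))\big)\big\|_S\leq\tfrac12\|\psi-\widetilde\psi\|_{S(I)}
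\]
whenever $\psi$ and $\widetilde\psi$ have norm at most $2\varepsilon_0$ in $S(I)$. Split $(-\infty,b)$ into $L=L(A)$ consecutive intervals $I_i$ with $\|\widetilde\psi\|_{S(I_i)}\leq\varepsilon_0$, and let $x_i=\|\psi-\widetilde\psi\|_{S(I_i)}$. As long as these quantities stay below $\varepsilon_0$, we have $x_i\leq\|e\|_{S_b}+\frac12\sum_{j\leq i}x_j$, hence $x_i\leq2^i\|e\|_{S_b}$. A continuity argument in time concludes the proof when $2^L\eta_A<\varepsilon_0$.
\end{proof}

Thus the set $\{N<+\infty\}$ is open in $S$, and $N$ is continuous on it. Taking $\widetilde\psi=0$ gives $N(z)\lesssim\|z\|_S$ for small $z$. The lemma also holds backward in time. Together with \eqref{eq:stri}, it gives the continuity of the flow in $L^2$.

Next, let $G$ be the group of transformations
\[
(g\psi)(t,x)=\lambda^{-d/2}e^{i\theta+i\xi\cdot x-i|\xi|^2(t-\tau)}\,\psi\Big(\frac{t-\tau}{\lambda^2},\frac{x-y-2\xi(t-\tau)}{\lambda}\Big),
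\]
where $\theta\in\R/2\pi\Z$, $\lambda>0$, $\tau\in\R$ and $\xi,y\in\R^d$. They are isometries of $S$, they commute with $\psi\mapsto\D F(\psi)$, and they act isometrically on free waves. The subgroup $G_0=\{\tau=0\}$ acts on data at $t=0$ by
\[
(\gamma\varphi)(x)=\lambda^{-d/2}e^{i\theta+i\xi\cdot x}\varphi\Big(\frac{x-y}{\lambda}\Big).
\]
We call $\lambda=\lambda(\gamma)$ the scale of $\gamma$. If $\gamma_n$ leaves every compact subset of $G_0$, then $\gamma_n\varphi\wto0$ in $L^2$. Two sequences $(g_n)$ and $(g_n')$ are \emph{orthogonal} if $g_n^{-1}g_n'$ leaves every compact subset of $G$. In that case,
\begin{equation}\label{eq:orth}
\int_{\R^{1+d}}|g_nf_1|^\alpha\,|g_n'f_2|^{q-\alpha}\to0\qquad\forall f_1,f_2\in S,\quad\forall\alpha\in(0,q).
\end{equation}
This is a direct computation for continuous compactly supported functions, and the general case follows by density. In particular, $g_n^{-1}g_n'f_2\wto0$ in $S$.

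The second lemma is the linear profile decomposition.

\begin{lm}[\cite{MV98,CK07,BV07}, see also \cite{TVZ08}]\label{lm:prof}
Let $(z_n)$ be a bounded sequence of free waves. Along a subsequence, there exist $J^*\in\{0,1,\dots,\infty\}$, nonzero free waves $z^j$ and pairwise orthogonal sequences $(g_n^j)$, indexed by the integers $1\leq j\leq J^*$, such that
\[
(g_n^j)^{-1}z_n\wto z^j,\qquad\sum_j\|z^j\|^2\leq\liminf_n\|z_n\|^2,\qquad\lim_{J\to J^*}\limsup_n\Big\|z_n-\sum_{j\leq J}g_n^jz^j\Big\|_S=0.
\]
\end{lm}

We denote by $\tau_n^j$ and $\lambda_n^j$ the time shift and the scale of $g_n^j$. Given times $a_n\in\R$, we may assume that $a_n^j=(a_n-\tau_n^j)/(\lambda_n^j)^2$ has a limit $a^j\in[-\infty,+\infty]$ for each $j$. Then
\begin{equation}\label{eq:cut}
\lim_{J\to J^*}\limsup_n\Big\|\one_{t>a_n}z_n-\sum_{j\leq J}g_n^j(\one_{t>a^j}z^j)\Big\|_S=0.
\end{equation}
For all but finitely many $j$, we have $N(\one_{t>a^j}z^j)\lesssim\|z^j\|$. Since $q>2$, the $q$-th powers of these numbers are summable.

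The third lemma says that orthogonal inputs do not interact.

\begin{lm}\label{lm:super}
Let $(g_n^j)$ be pairwise orthogonal sequences, and let $\zeta_n,\zeta^j\in S$ satisfy
\[
\lim_{J\to J^*}\limsup_n\Big\|\zeta_n-\sum_{j\leq J}g_n^j\zeta^j\Big\|_S=0.
\]
Let $\psi_n$ and $\psi^j$ be the solutions with inputs $\zeta_n$ and $\zeta^j$. Let $\beta^j\in(-\infty,+\infty]$ be finite for finitely many $j$ only. Assume that $\psi^j$ exists on $(-\infty,\beta^j)$ and that $A^q:=\sum_j\|\psi^j\|^q_{S_{\beta^j}}<+\infty$. Set $b_n=\min_j(\tau_n^j+(\lambda_n^j)^2\beta^j)$. Then, for large $n$, $\psi_n$ exists on $(-\infty,b_n)$, the norms $\|\psi_n\|_{S_{b_n}}$ are bounded, and
\[
\lim_{J\to J^*}\limsup_n\Big\|\psi_n-\sum_{j\leq J}g_n^j\psi^j\Big\|_{S_{b_n}}=0.
\]
\end{lm}

\begin{proof}
Let $u_n^j=g_n^j(\one_{t<\beta^j}\psi^j)$ and $\widetilde\psi_n=\sum_{j\leq J}u_n^j$. By \eqref{eq:orth}, $\limsup_n\|\widetilde\psi_n\|_S\leq A$ for every $J$. Moreover,
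\[
\Big|F(\widetilde\psi_n)-\sum_{j\leq J}F(u_n^j)\Big|\leq C_J\sum_{i\neq j}|u_n^i|^{p-1}|u_n^j|,
\]
and the right-hand side tends to $0$ in $L^{q'}$, again by \eqref{eq:orth}. Therefore, in $S_{b_n}$,
\[
\widetilde\psi_n-\zeta_n-\D F(\widetilde\psi_n)=\sum_{j\leq J}g_n^j\zeta^j-\zeta_n+o(1)\qquad\text{as }n\to\infty.
\]
It remains to apply Lemma \ref{lm:stab} with the bound $A+1$, for $J$ large and then $n$ large.
\end{proof}

The last lemma follows the profile that blows up first.

\begin{lm}\label{lm:first}
In the setting of Lemma \ref{lm:prof} and \eqref{eq:cut}, assume that $N(\one_{t>a_n}z_n)=+\infty$ for all $n$. Let $\psi_n$ and $\psi^j$ be the solutions with inputs $\one_{t>a_n}z_n$ and $\one_{t>a^j}z^j$, and let $T_n$ and $T^j$ be their maximal times. Then there is an index $j$ such that $\psi^j$ does not scatter and the following holds. For each $t\in(a^j,T^j)$, along a subsequence, there exist $t_n\in(a_n,T_n)$ and $\gamma_n\in G_0$ with
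\[
\gamma_n^{-1}\psi_n(t_n)\wto\psi^j(t)\ \text{ in }L^2,\qquad\lambda(\gamma_n)^2=O(T_n-a_n).
\]
\end{lm}

\begin{proof}
The set $B$ of indices $j$ such that $\psi^j$ does not scatter is finite. It is not empty, since otherwise Lemma \ref{lm:super}, with all $\beta^j=+\infty$, would show that $\psi_n$ scatters. For $j\in B$ and an integer $L\geq1$, choose $\beta^j(L)<T^j$ such that $\psi^j$ has norm $L$ in $S_{\beta^j(L)}$. Then $\beta^j(L)\to T^j$ as $L\to\infty$. For $j\notin B$, put $\beta^j(L)=+\infty$. For each $L$, some index of $B$ realizes the minimum defining $b_n$ for infinitely many $n$. We fix an index $j$ that does so for infinitely many $L$.

Let $t\in(a^j,T^j)$. Choose one of these values of $L$ with $\beta:=\beta^j(L)>t$, and keep only the corresponding $n$. By Lemma \ref{lm:super} and orthogonality, $u_n=(g_n^j)^{-1}\psi_n$ converges weakly to $\psi^j$ in $S_\beta$. On $(a_n^j,\beta)$, the functions $u_n$ solve the free equation and are bounded in $L^\infty L^2\cap L^q$. For $\chi\in C_c^\infty(\R^d)$, the derivative of $s\mapsto\langle u_n(s),\chi\rangle$ is thus bounded in $L^{q'}$ near $s=t$. These functions are equicontinuous, so $u_n(t)\wto\psi^j(t)$ in $L^2$. Finally, $u_n(t)=\gamma_n^{-1}\psi_n(t_n)$, where $t_n=\tau_n^j+(\lambda_n^j)^2t$ and $\lambda(\gamma_n)=\lambda_n^j$, and we have $(\lambda_n^j)^2(\beta-t)=b_n-t_n\leq T_n-a_n$.
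\end{proof}

\subsection{Extraction and dispersion of a slow bubble}

The core of the argument is the following proposition.

\begin{pr}\label{pr:bubble}
Let $\psi$ be a solution of the free equation that does not scatter, with maximal time $T\leq+\infty$, and let $\delta>0$. There exist $f\in L^2$, $h\in C_c^\infty(\R^d)$, $t_n\to T^-$ and $\gamma_n\in G_0$ such that
\[
\gamma_n^{-1}\psi(t_n)\wto f,\qquad\|f\|^2\geq m_Q,\qquad\|h\|<\delta,\qquad f+h\text{ scatters}.
\]
Moreover, $\lambda(\gamma_n)\to0$ if $T<+\infty$.
\end{pr}

We use the following rigidity statement, whose proof is given in Appendix \ref{sec:app}.

\begin{pr}\label{pr:rigid}
Let $w$ be a solution of the free equation on $(-\infty,0)$. If the set $\{|t|^{d/4}w(t,|t|^{1/2}\cdot):t<0\}$ is precompact in $L^2$, then $w=0$.
\end{pr}

\begin{proof}[Proof of Proposition \ref{pr:bubble}]
Let $\mathcal W$ be the set of weak limits of sequences $\gamma_n^{-1}\psi(t_n)$, where $t_n\to T^-$ and $\gamma_n\in G_0$, with the requirement $\lambda(\gamma_n)\to0$ if $T<+\infty$. This set is bounded and invariant under $G_0$. It is weakly closed, by a diagonal argument, because the weak topology is metrizable on bounded sets.

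\medskip\noindent
\textbf{Step 1: A limit of minimal mass.} Let $\mathcal A$ be the set of data that do not scatter and whose whole forward orbit lies in $\mathcal W$. Apply Lemma \ref{lm:first} to the inputs $[a_n,\psi(a_n)]$, with $a_n\to T^-$. Every value $\psi^j(t)$, $t\in(a^j,T^j)$, lies in $\mathcal W$, so $\mathcal A$ is not empty.

Now let $(\varphi_n)$ be any sequence in $\mathcal A$, and apply Lemma \ref{lm:first} to the inputs $[0,\varphi_n]$. Since $\mathcal W$ is invariant and weakly closed, the values $\psi^j(t)$ again lie in $\mathcal W$, hence in $\mathcal A$. Their mass is $\|z^j\|^2\leq\liminf\|\varphi_n\|^2$. For a minimizing sequence, this shows that
\[
m=\inf_{\varphi\in\mathcal A}\|\varphi\|^2
\]
is attained. By Theorem \ref{tm:dodson}, $m\geq m_Q$. Let $\phi$ be the solution starting from a minimizer at time $0$, and let $T'$ be its maximal time.

\medskip\noindent
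\textbf{Step 2: Compactness.} Let $s_n\to T'^-$, and repeat the last argument with $\varphi_n=\phi(s_n)\in\mathcal A$ and $z_n=e^{it\Delta}\varphi_n$. The selected profile satisfies $\|z^j\|^2\geq m=\|z_n\|^2$. The convergence $(g_n^j)^{-1}z_n\to z^j$ is therefore strong. We have $a^j\neq+\infty$, because $\psi^j$ does not scatter. If $a^j=-\infty$, then $\|z_n\|_{S_0}\to0$, and Lemma \ref{lm:stab}, used backward in time, gives $\|\phi\|_{S((0,s_n))}\to0$. This is absurd, since this norm tends to infinity. So $a^j$ is finite, and a subsequence of $\phi(s_n)$ converges strongly to $z^j(a^j)$ modulo $G_0$.

Let $\mathcal L$ be the set of all strong limits of sequences $\gamma_n\phi(s_n)$, with $s_n\to T'^-$ and $\gamma_n\in G_0$. It is a nonempty, closed, $G_0$-invariant subset of $\mathcal W$, and its elements have mass $m$. By what precedes, every sequence in $\mathcal L$ has a subsequence that converges modulo $G_0$.

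The maximal solution through a point of $\mathcal L$ stays in $\mathcal L$, in both directions of time. Indeed, by Lemma \ref{lm:stab}, each of its values is a strong limit of $\gamma_n'\phi(s_n')$, where the $L^q$ norm of $\phi$ between $s_n$ and $s_n'$ is bounded. Since $\|\phi\|_{S((0,s_n))}\to+\infty$, this forces $s_n'\to T'^-$.

Let $\chi$ be a Gaussian. The function $f\mapsto\sup_{\gamma\in G_0}|\langle\gamma f,\chi\rangle|$ is continuous, invariant under $G_0$, and positive for $f\neq0$. It is thus bounded below on $\mathcal L$ by some $2\sigma>0$. Set
\[
K=\{f\in\mathcal L:|\langle f,\chi\rangle|\geq\sigma\}.
\]
Then $\mathcal L=G_0K$, and $K$ is compact. To see the latter, write a subsequence of any sequence of $K$ as $\gamma_n(f+o(1))$. It does not tend weakly to $0$, so $(\gamma_n)$ has a convergent subsequence.

\medskip\noindent
\textbf{Step 3: The lifespan is unbounded on $K$.} Let $T_+(f)\in(0,+\infty]$ be the forward lifespan of the datum $f$. It satisfies $T_+(\gamma f)=\lambda(\gamma)^2T_+(f)$. Assume by contradiction that $T_+$ is bounded on $K$.

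By compactness, there is $c>0$ such that the solutions with data in $K$ exist on $[-c,c]$. Their values on this interval form a compact set $K'$ that does not contain $0$. Let $w$ be the maximal solution through a point of $K$, translated in time so that it blows up at $t=0$. Write $w(t)=\gamma(t)f(t)$ with $f(t)\in K$, and let $\lambda(t),\xi(t),y(t)$ be the parameters of $\gamma(t)$. From $|t|=\lambda(t)^2T_+(f(t))$, we get
\[
\lambda(t)^2\simeq|t|.
\]
So there is $c'>0$ with $c'|t|\leq c\lambda(t)^2$. Whenever $w$ exists at time $t$, it exists on $[(1+c')t,t]$. Hence $w$ is defined on $(-\infty,0)$.

Let $t'\in[(1+c')t,t]$. By the symmetries of the equation, $w(t')\in\widetilde\gamma K'$, where $\widetilde\gamma$ has the parameters $\lambda(t)$, $\xi(t)$ and $y(t)+2\xi(t)(t'-t)$. The element $\widetilde\gamma^{-1}\gamma(t')$ maps a point of $K$ into $K'$, so it stays in a fixed compact subset of $G_0$. This gives
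\[
|\xi(t')-\xi(t)|\lesssim|t|^{-1/2},\qquad|y(t')-y(t)-2\xi(t)(t'-t)|\lesssim|t|^{1/2}.
\]
Summing the first bound along a geometric sequence of times tending to $-\infty$, we find $\xi_\infty$ with $|\xi(t)-\xi_\infty|\lesssim|t|^{-1/2}$. After a Galilean transformation, $\xi_\infty=0$. The second bound then reads $|y(t')-y(t)|\lesssim|t|^{1/2}$. Summing it along a geometric sequence tending to $0$, and translating in space, we obtain $|y(t)|\lesssim|t|^{1/2}$. Thus $w$ satisfies the hypothesis of Proposition \ref{pr:rigid}, and $w=0$. This contradicts $m>0$.

\medskip\noindent
\textbf{Step 4: The lens.} Since $K$ is compact, there is $\kappa>0$ such that $\|(e^{i\kappa|x|^2}-1)f\|<\delta$ for all $f\in K$. By Step 3, we can choose $f\in K$ with $T_+(f)>1/(4\kappa)$. Let $w$ now be the solution with $w(0)=f$. The pseudo-conformal transform
\[
\widetilde w(t,x)=(1+4\kappa t)^{-d/2}\exp\Big(\frac{i\kappa|x|^2}{1+4\kappa t}\Big)\,w\Big(\frac{t}{1+4\kappa t},\frac{x}{1+4\kappa t}\Big)
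\]
solves the free equation for all $t\geq0$, and $\|\widetilde w\|_{S((0,+\infty))}=\|w\|_{S((0,1/(4\kappa)))}<+\infty$. So $e^{i\kappa|x|^2}f$ scatters. Scattering is an open condition, and any $h\in C_c^\infty$ close enough to $(e^{i\kappa|x|^2}-1)f$ has the required properties. The sequences $t_n$ and $\gamma_n$ exist because $f\in\mathcal W$.
\end{proof}

\subsection{Induction on the mass: proof of Theorems \ref{tm:main} and \ref{tm:local}}

Consider a finite sum of impulses $c=\sum_{i=1}^l[t_i,h_i]$, with $h_i\in C_c^\infty(\R^d)$. We say that $c$ is \emph{$(k,\delta,b,r)$-admissible after $a$} if
\[
l\leq k,\qquad t_i>a\ \text{ for all }i,\qquad\sum_i\|h_i\|<\delta,
\]
and if $h_i$ is supported in a ball of radius $r$ whenever $t_i\leq b$. We shall prove the following statement for every integer $k\geq0$.

\begin{quote}
$(P_k)$ Let $z$ be a free wave with $\|z\|^2<(k+1)m_Q$, and let $a\in[-\infty,+\infty)$, $b\in\R$ and $\delta,r>0$. There is a control $c$, $(k,\delta,b,r)$-admissible after $a$, such that $N(\one_{t>a}z+c)<+\infty$.
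\end{quote}

The next lemma passes from a single datum to a sequence of data.

\begin{lm}\label{lm:glue}
Assume $(P_0),\dots,(P_k)$. Let $a_n$ be real numbers bounded below by $a_*$, and let $z_n$ be free waves with $\limsup\|z_n\|^2<(k+1)m_Q$. Let $\zeta^0\in S$ satisfy $N(\zeta^0)<+\infty$, and let $g_n^0\in G$. Assume that either $\zeta^0=0$ or $(g_n^0)^{-1}z_n\wto0$. Then, for all $b\in\R$ and $\delta,r>0$, along a subsequence, there are controls $c_n$, $(k,\delta,b,r)$-admissible after $a_n$, such that
\[
\sup_nN\big(g_n^0\zeta^0+\one_{t>a_n}z_n+c_n\big)<+\infty.
\]
\end{lm}

\begin{proof}
Apply Lemma \ref{lm:prof} to $(z_n)$. We may assume that $\lambda_n^j\to\lambda^j\in[0,+\infty]$ for each $j$. If $\zeta^0\neq0$, each $(g_n^j)$ is orthogonal to $(g_n^0)$. Otherwise $(g_n^0)^{-1}g_n^j$ would converge to some $g$ along a subsequence, and $(g_n^0)^{-1}z_n$ would converge weakly to $gz^j\neq0$.

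Let $k_j$ be the integer part of $\|z^j\|^2/m_Q$, so that $\sum_jk_j\leq k$. If $k_j=0$ or $a^j=+\infty$, put $c^j=0$. For the other indices, use $(P_{k_j})$ to choose a control $c^j$ that is $(k_j,\delta/(k+1),b^j,r^j)$-admissible after $a^j$. In all cases, the input $\zeta^j=\one_{t>a^j}z^j+c^j$ then satisfies $N(\zeta^j)<+\infty$. The parameters $b^j$ and $r^j$ are arbitrary, except when $a^j$ is finite and $0<\lambda^j<+\infty$. In that case we take
\[
b^j=a^j+\frac{|b-a_*|}{(\lambda^j)^2}+1,\qquad r^j=\frac{r}{2\lambda^j}.
\]

Set $c_n=\sum_{j\geq1}g_n^jc^j$. The map $g_n^j$ sends an impulse $[t_i,h_i]$ of $c^j$ to an impulse with the same norm, whose support is dilated by $\lambda_n^j$, and which acts at time
\[
a_n+(\lambda_n^j)^2(t_i-a_n^j).
\]
This time is larger than $a_n$ for large $n$. If $\lambda^j=0$, the radius of the support tends to $0$. If $\lambda^j=+\infty$, or if $\lambda^j>0$ and $a^j=-\infty$, the time tends to $+\infty$. In the remaining case, for large $n$, the time exceeds $b$ if $t_i>b^j$, and the radius is at most $r$ if $t_i\leq b^j$. So $c_n$ is admissible for large $n$. The bound follows from \eqref{eq:cut} and Lemma \ref{lm:super}, applied with all $\beta^j=+\infty$ to the inputs $\zeta^j$, including $\zeta^0$ if it is not zero.
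\end{proof}

\begin{pr}\label{pr:Pk}
The statement $(P_k)$ holds for every $k\geq0$.
\end{pr}

\begin{proof}
The statement $(P_0)$ follows from Theorem \ref{tm:dodson}. Let $k\geq1$ and assume $(P_0),\dots,(P_{k-1})$. Let $\psi$ be the solution with input $\one_{t>a}z$, and let $T$ be its maximal time. If $\psi$ scatters, take $c=0$. Otherwise, let $f$, $h$, $t_n$ and $\gamma_n$ be given by Proposition \ref{pr:bubble}, with $\|h\|<\delta/2$.

Let $g_n^0\in G$ have the parameters of $\gamma_n$ and the time shift $t_n$, so that $g_n^0[0,\varphi]=[t_n,\gamma_n\varphi]$. Put
\[
\zeta^0=[0,f+h],\qquad z_n(t)=e^{i(t-t_n)\Delta}\big(\psi(t_n)-\gamma_nf\big).
\]
Then $N(\zeta^0)<+\infty$, $(g_n^0)^{-1}z_n\wto0$, and
\[
\|z_n\|^2\to\|z\|^2-\|f\|^2<k\,m_Q.
\]
Lemma \ref{lm:glue} provides controls $c_n$, $(k-1,\delta/2,b,r)$-admissible after $t_n$, such that
\begin{equation}\label{eq:kick}
N\big([t_n,\psi(t_n)+\gamma_nh]+c_n\big)<+\infty.
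\end{equation}
Let $c=[t_n,\gamma_nh]+c_n$. The solution with input $\one_{t>a}z+c$ equals $\psi$ before $t_n$, and equals the solution in \eqref{eq:kick} after $t_n$. Hence it scatters. For large $n$, either $t_n>b$ (if $T=+\infty$), or $\gamma_nh$ is supported in a ball of radius $r$ (if $T<+\infty$). So $c$ is admissible.
\end{proof}

Impulses can be replaced by smooth controls. Let $c=\sum_i[t_i,h_i]$, and let $\vartheta_\varepsilon\geq0$ be smooth, supported in $(-\varepsilon,\varepsilon)$, with integral $1$. Define
\begin{equation}\label{eq:smooth}
v_\varepsilon(t,x)=i\sum_j\vartheta_\varepsilon(t-t_j)h_j(x).
\end{equation}
Then $\|v_\varepsilon\|_{L^1L^2}\leq\sum_j\|h_j\|$, and $-i\int[s,v_\varepsilon(s)]\,ds\to c$ in $S$ as $\varepsilon\to0$. By Lemma \ref{lm:stab}, if $N$ is finite with the impulses, then replacing them by $v_\varepsilon$ changes $N$ by at most $1$ for small $\varepsilon$.

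\begin{proof}[Proof of Theorem \ref{tm:main}]
For $\|\psi_0\|^2\leq M$, consider the infimum of $N([0,\psi_0]+c)$ over the controls $c$ that are $(k,\delta,1/\delta+1,\delta)$-admissible after $0$. This infimum is bounded independently of $\psi_0$. Indeed, $M<(k+1)m_Q$, so a sequence of data along which it tends to infinity would contradict Lemma \ref{lm:glue}, applied with $\zeta^0=0$ and $a_n=0$.

We choose $c$ realizing the infimum up to $1$, and we take $v=v_\varepsilon$ as in \eqref{eq:smooth}, with $\varepsilon$ small. This gives the first two properties, and a bound on $N(z(0,\psi_0,v))$ that depends only on $d$, $M$ and $\delta$. Lemma \ref{lm:stab} then gives $\eta$ and $C$.

Finally, let $\widetilde\psi_0\in H^1$. Comparing $\psi$ with its translates by Lemma \ref{lm:stab}, we get $\|\psi(\cdot,\cdot+y)-\psi\|_S\lesssim|y|$ for small $y\in\R^d$. Thus $\nabla\psi\in S$ and $\nabla F(\psi)\in L^{q'}$, and \eqref{eq:stri} bounds $\nabla\psi$ in $L^\infty L^2$.
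\end{proof}

\begin{proof}[Proof of Theorem \ref{tm:local}]
We follow the proof of Proposition \ref{pr:Pk} with $k=1$. Then $c_n=0$, so the single impulse $[t_n,\gamma_nh]$ makes the solution scatter. Here $t_n\to T^-$ and $\lambda(\gamma_n)\to0$. Let $y_n$ be the translation parameter of $\gamma_n$. If $|y_n-x_0|\geq2r>0$ along a subsequence, the weak convergence $\gamma_n^{-1}\psi(t_n)\wto f$ gives
\[
\liminf_n\|\psi(t_n)\|_{L^2(|x-x_0|>r)}\geq\|f\|\geq\|Q\|,
\]
which contradicts \eqref{eq:point}. So $y_n\to x_0$, and $\gamma_nh$ is supported in $\omega$ for large $n$. We conclude with \eqref{eq:smooth}.
\end{proof}

\subsection{Generic scattering: proof of Theorem \ref{tm:generic}}

\begin{proof}[Proof of Theorem \ref{tm:generic}]
Both openness statements follow from Lemma \ref{lm:stab}. The second part follows from the first one by Baire's theorem: intersect the open dense sets of controls associated with a countable dense set of data. It remains to prove density in the first part.

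Let $\eta_0$ be the constant of Lemma \ref{lm:stab} for $A=0$, and let $\nu=\eta_0/(2C_0)$. For a datum $\varphi$ at a time $a$ and for $v\in L^1((a,+\infty);L^2)$, put
\[
\mu=\|\varphi\|+\int_a^{+\infty}\|v(t)\|\,dt.
\]
We show by induction on the integer $l$ that, if $\mu^2\leq l\nu^2$, then $v$ is a limit of controls for which the solution scatters. This is clear for $l=0$. Let $l\geq1$, let $\psi$ be the solution with control $v$, and let $T$ be its maximal time.

If $T=+\infty$, we switch off $v$ after a large time $t_0$ and apply Theorem \ref{tm:main} to $\psi(t_0)$.

If $T<+\infty$, we choose $t_n\to T^-$ such that $\psi(t_n)\wto\varphi^*$ and $\|\psi(t_n)\|\to L$. Let $w_n=\psi(t_n)-\varphi^*$. We claim that $\lim\|w_n\|\geq\nu$. Otherwise, for $\tau>0$ small and $n$ large, the input $z(t_n,\psi(t_n),v)$ would have norm less than $\eta_0$ in $S_{T+\tau}$, and $\psi$ would extend beyond $T$. Therefore $\|\varphi^*\|^2\leq L^2-\nu^2$. With $V=\int_T^{+\infty}\|v(t)\|\,dt$, we have $L+V\leq\mu$ by \eqref{eq:massbalance}, and so
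\[
(\|\varphi^*\|+V)^2\leq(L+V)^2-\nu^2\leq(l-1)\nu^2.
\]

Let $\delta>0$. By induction, there is $\widetilde v$, equal to $v$ before $T$, such that $\|\widetilde v-v\|_{L^1L^2}<\delta$ and such that $\zeta^0=z(T,\varphi^*,\widetilde v)$ satisfies $N(\zeta^0)<+\infty$. The free waves $z_n=e^{i(t-t_n)\Delta}w_n$ tend weakly to $0$. We apply Lemma \ref{lm:glue} with $g_n^0$ the identity and $k$ large. It gives sums of impulses $c_n$, acting after $t_n$ and of total size less than $\delta$, for which $N(\zeta^0+[t_n,w_n]+c_n)$ is bounded. Moreover,
\[
z(t_n,\psi(t_n),\widetilde v)-\zeta^0-[t_n,w_n]=[t_n,\varphi^*]-[T,\varphi^*]-i\int_{t_n}^T[s,v(s)]\,ds\to0\quad\text{in }S.
\]
By Lemma \ref{lm:stab}, $N(z(t_n,\psi(t_n),\widetilde v)+c_n)$ is finite for large $n$. After smoothing $c_n$ by \eqref{eq:smooth}, we obtain a control within $2\delta$ of $v$ for which the solution scatters.
\end{proof}

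\subsection{The case of a bounded domain: proof of Theorem \ref{tm:domain}}

In this part $d=2$, and $\|\cdot\|$ is the norm of $L^2(\Omega)$, except in $\|Q\|$. We prescribe the trajectory and read the control from it. A \emph{path} is a function $\psi$ that is continuous with values in $H$ and piecewise $C^1$ with values in $L^2(\Omega)$. It solves \eqref{eq:domain} with the control
\[
v=\mathcal E(\psi):=i\partial_t\psi+\Delta\psi+|\psi|^2\psi,
\]
and its cost is $\int\|\mathcal E(\psi)\|\,dt$. We begin with three observations.

\medskip\noindent
\textbf{Jumps.} The affine path of duration $\varepsilon$ between two states $\varphi_0,\varphi_1\in H$ costs at most $\|\varphi_1-\varphi_0\|+O(\varepsilon)$.

\medskip\noindent
\textbf{Moving a ground state.} Let $\lambda(t)>0$ and $y(t)\in\R^2$ be smooth, and let $\dot\theta=\lambda^{-2}+|\dot y|^2/4$. Define
\[
B=Q_{\theta,\lambda,y}\exp\Big(\frac i2\,\dot y\cdot(x-y)+\frac{i\dot\lambda}{4\lambda}|x-y|^2\Big).
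\]
A direct computation gives
\begin{equation}\label{eq:B}
\mathcal E(B)=-\Big(\frac12\,\ddot y\cdot(x-y)+\frac{\ddot\lambda}{4\lambda}|x-y|^2\Big)B,\qquad\|\mathcal E(B)\|_{L^2(\R^2)}\lesssim\lambda\,(|\ddot y|+|\ddot\lambda|).
\end{equation}
Let $\widetilde B=\chi((x-y)/r)B$, where $\chi$ is a cut-off supported in the unit ball and equal to $1$ near $0$. If $r$ is fixed and $\dot y$, $\dot\lambda$ are bounded, this truncation changes $B$ and $\mathcal E(B)$ by $O(e^{-c/\lambda})$ in $L^2$ as $\lambda\to0$.

\medskip\noindent
\textbf{Holes at the boundary.} Let $x^*\in\partial\Omega$, and let $f\in C^\infty(\overline\Omega)$ vanish on $\partial\Omega$. Let $\chi_s$ be a fixed smooth function of $\log|x-x^*|/\log s$, equal to $0$ for $|x-x^*|\leq s$ and to $1$ for $|x-x^*|\geq\sqrt s$. We have $|f(x)|\lesssim|x-x^*|$, and $|\nabla^i\chi_s|\lesssim|x-x^*|^{-i}|\log s|^{-1}$ for $i=1,2$. Hence
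\begin{equation}\label{eq:hole}
\|\chi_sf-f\|_{H^2(\Omega)}\lesssim|\log s|^{-1/2}\to0\qquad\text{as }s\to0.
\end{equation}

These observations give one stage of the construction.

\begin{lm}\label{lm:stage}
Let $\varphi\in L^2(\Omega)$ with $\|\varphi\|<\|Q\|$, let $y_1,\dots,y_k\in\Omega$ be distinct, and let $\delta>0$. There exist $\varphi'\in L^2(\Omega)$ with $\|\varphi'\|<\|Q\|$, distinct points $y_1',\dots,y_k'\in\Omega$, and $\lambda_0>0$ with the following property. Suppose that $\varphi_0\in H$ satisfies
\[
\Big\|\varphi_0-\varphi-\sum_jQ_{\theta_j,\lambda_j,\widetilde y_j}\Big\|\leq\delta,\qquad\text{where }\lambda_j\leq\lambda_0\text{ and }|\widetilde y_j-y_j|\leq\lambda_0.
\]
Then, for every $\lambda'\in(0,\lambda_0]$, there is a path of duration at least $1$ and of cost at most $9\delta$ from $\varphi_0$ to a state of the form
\[
\varphi'+\sum_jQ_{\theta_j',\lambda',y_j'}+o(1),
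\]
where the last term tends to $0$ in $L^2(\Omega)$ as $\lambda'\to0$.
\end{lm}

\begin{proof}
Choose a direction that is not parallel to any $y_i-y_j$ with $i\neq j$. Follow it from $y_j$ up to the first boundary point $x_j^*$. The segments $[y_j,x_j^*]$ are disjoint. Choose $\varphi_1\in C_c^\infty(\Omega)$ vanishing near these segments, with $\|\varphi_1-\varphi\|\leq\delta$ and $\|\varphi_1\|<\|Q\|$.

Data in $H$ with mass below that of $Q$ give global free solutions in $H$, by \cite{Wei83,BG80}. So the free solution $u$ with datum $\varphi_1$ belongs to $C([0,1];H)\cap C^1([0,1];L^2)$. In this space, we approximate $u$ by its projection onto finitely many Dirichlet eigenfunctions, and we then apply \eqref{eq:hole} at each $x_j^*$. This gives a path $\widetilde u$ on $[0,1]$, of cost at most $\delta$, that vanishes on a fixed open neighborhood $U$ of $\{x_1^*,\dots,x_k^*\}$ and satisfies
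\[
\|\widetilde u(0)-\varphi_1\|\leq\delta,\qquad\|\widetilde u(1)\|<\|Q\|.
\]
Set $\varphi'=\widetilde u(1)$, and pick $y_j'\in[y_j,x_j^*)\cap U$. Fix $r>0$ so small that $B(y_j',2r)\subset U$, and that the $2r$-neighborhoods of the segments $[y_j,y_j']$ are disjoint and contained in $\Omega\setminus\operatorname{supp}\varphi_1$. Fix $\varepsilon>0$ with $\varepsilon\|\Delta\varphi_1+|\varphi_1|^2\varphi_1\|\leq\delta$.

Let $\vartheta:\R\to[0,1]$ be smooth, equal to $0$ for $t\leq0$ and to $1$ for $t\geq\varepsilon$. Let $\widetilde B_j$ be the truncated bubble with initial phase $\theta_j$ and with parameters
\[
\lambda(t)=(1-\vartheta(t))\lambda_j+\vartheta(t)\lambda',\qquad y(t)=(1-\vartheta(t))\widetilde y_j+\vartheta(t)y_j'.
\]
The path consists of four pieces.
\begin{enumerate}
\item Jump from $\varphi_0$ to $\varphi_1+\sum_j\widetilde B_j(0)$.
\item Follow $\varphi_1+\sum_j\widetilde B_j(t)$ for $t\in[0,\varepsilon]$.
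\item Jump to $\widetilde u(0)+\sum_j\widetilde B_j(\varepsilon)$.
\item Follow $\widetilde u(t-\varepsilon)+\sum_j\widetilde B_j(t)$ for $t\in[\varepsilon,1+\varepsilon]$.
\end{enumerate}
For $\lambda_0<r$ small enough, the two jumps cost at most $4\delta$ and $2\delta$. In the second and fourth pieces, the summands have disjoint supports, so $\mathcal E$ is additive. The terms $\varphi_1$ and $\widetilde u$ cost at most $\delta$ each. By \eqref{eq:B}, the bubbles cost $O(\lambda_0)$, uniformly in $\lambda_j,\lambda'\leq\lambda_0$. This is at most $\delta$ for small $\lambda_0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{tm:domain}]
Let $\delta_l=2^{-l}\delta/20$ for $l\geq0$. Starting from $\varphi^{(0)}=\psi^*$ and $y_j^{(0)}=x_j$, Lemma \ref{lm:stage} with the tolerance $\delta_l$ defines recursively $\varphi^{(l+1)}$, $y_j^{(l+1)}$ and a threshold $\lambda_0^{(l)}$. By Assumption \ref{ass}, for large $n$, we have $t_n>T-\delta$ and $\psi(t_n)$ is an allowed starting state for stage $0$. We follow the free solution up to such a time $t_n$. At stage $l$, we take $\lambda'\leq\min(\lambda_0^{(l)},\lambda_0^{(l+1)})$ so small that the final error is at most $\delta_{l+1}$. The final state is then an allowed starting state for stage $l+1$. Each stage lasts at least one unit of time, so the concatenated path is global. Its cost is at most $9\sum_l\delta_l<\delta$.
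\end{proof}

\appendix

\section{Appendix: absence of compact self-similar solutions}\label{sec:app}

\begin{proof}[Proof of Proposition \ref{pr:rigid}]
The proof has five steps.

\medskip\noindent
\textbf{Step 1: Reduction to a bounded time interval.} The pseudo-conformal transform
\[
u(t,x)=t^{-d/2}e^{i|x|^2/(4t)}\,w\Big(1-\frac1t,\frac xt\Big)
\]
solves the free equation for $t\in(0,1)$. With $s=1-1/t$ and $\rho(t)=\sqrt{t(1-t)}$, we have
\[
\rho^{d/2}u(t,\rho y)=e^{i(1-t)|y|^2/4}\,|s|^{d/4}w(s,|s|^{1/2}y).
\]
This family is precompact in $L^2$, and $\rho$ vanishes at both ends of $(0,1)$. Hence
\begin{equation}\label{eq:ends}
u(t)\wto0\quad\text{in }L^2,\qquad\text{as }t\to0\text{ and as }t\to1.
\end{equation}
For $k\in\Z$, let $I_k=\{t\in(0,1):2^k\leq t/(1-t)\leq2^{k+1}\}$, and define
\[
\|f\|_X=\sup_k\|f\|_{L^q(I_k\times\R^d)},\qquad\|g\|_Y=\sup_k\|g\|_{L^{q'}(I_k\times\R^d)}.
\]

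The solutions $w_k(s,y)=2^{-kd/4}w(2^{-k}s,2^{-k/2}y)$, for $s\in[-1,-1/2]$, take their values in a fixed compact subset of $L^2$. On that set, the local existence time is uniform and the solution depends continuously on the datum. So $\{w_k\}$ is precompact in $S([-1,-1/2])$. In particular, the functions $|w_k|^q$ are tight and uniformly integrable. The changes of variables above preserve the measure $|u|^q\,dx\,dt$. Therefore $u\in X$, $F(u)\in Y$, and
\begin{equation}\label{eq:tight}
\lim_{R\to+\infty}\|u\one_{|x|>R\rho}\|_X=0,\qquad\lim_{R\to R_*^-}\|u\one_{R\rho<|x|\leq R_*\rho}\|_X=0\quad\forall R_*\in(0,+\infty).
\end{equation}

\medskip\noindent
\textbf{Step 2: A linear estimate.} Let $D_1=-i\partial_{x_1}$. For $\mu:\R\to\C$, let $\|\mu\|_{BV}$ be the sum of its supremum norm and its total variation. Since the Hilbert transform is bounded on $L^q$, the multiplier $\mu(D_1)$ has norm $O(\|\mu\|_{BV})$ on $L^q(\R^d)$. The dispersive estimate then gives
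\[
\|\mu(D_1)e^{i\tau\Delta}\|_{L^{q'}\to L^q}\lesssim\|\mu\|_{BV}\,|\tau|^{-2/q}.
\]
It follows that, for a measurable family $(\mu_\tau)_{|\tau|\leq1}$,
\begin{equation}\label{eq:lin}
\Big\|\int_0^1\mu_{t-s}(D_1)e^{i(t-s)\Delta}g(s)\,ds\Big\|_X\leq C_d\,\sup_\tau\|\mu_\tau\|_{BV}\,\|g\|_Y,
\end{equation}
and the integral converges absolutely in $L^q(\R^d)$ for almost every $t$. To check this, consider $t\in I_k$ and $s\in I_j$. If $|j-k|\leq1$, we use the Hardy--Littlewood--Sobolev inequality. If $|j-k|\geq2$, H\"older's inequality gives the factor
\[
\big(|I_j|\,|I_k|\operatorname{dist}(I_j,I_k)^{-2}\big)^{1/q}\lesssim2^{-|j-k|/q},
\]
which is summable in $j$.

Write $F=F(u)$. By \eqref{eq:ends}, the linear term of Duhamel's formula vanishes weakly at both ends of $(0,1)$. So, for almost every $t$,
\begin{equation}\label{eq:two}
u(t)=i\int_0^te^{i(t-s)\Delta}F(s)\,ds=-i\int_t^1e^{i(t-s)\Delta}F(s)\,ds.
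\end{equation}

\medskip\noindent
\textbf{Step 3: Exponential decay.} Consider the entire function $\Phi(\zeta)=\pi^{-1/2}\int_{-\infty}^\zeta e^{-\sigma^2}d\sigma$, which satisfies $\Phi(\zeta)+\Phi(-\zeta)=1$. By \eqref{eq:two}, $u=\mathcal TF$, where
\[
\mathcal Tg(t)=i\int_0^t\Phi(-D_1)e^{i(t-s)\Delta}g(s)\,ds-i\int_t^1\Phi(D_1)e^{i(t-s)\Delta}g(s)\,ds.
\]
Let $\lambda\geq0$. Shifting the contour from $\xi_1$ to $\xi_1+i\lambda$ shows that $e^{\lambda x_1}\mathcal Te^{-\lambda x_1}$ has the form \eqref{eq:lin}, with
\[
\mu_\tau(\xi_1)=\pm i\,e^{i\tau\lambda^2}e^{2\lambda\tau\xi_1}\,\Phi\big(\mp(\xi_1+i\lambda)\big)\qquad\text{for }\pm\tau>0.
\]
For fixed $t$ and $s$, the shift is justified on $C_c^\infty(\R^d)$, and the identity extends by density to all $g(s)$ such that $g(s)$ and $e^{\lambda x_1}g(s)$ lie in $L^{q'}$. On the half-line where $e^{2\lambda\tau\xi_1}$ grows, the last factor and its derivative have Gaussian decay. On the other half-line, both factors have bounded variation. So $\sup_{|\tau|\leq1}\|\mu_\tau\|_{BV}$ is finite, and
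\[
\|e^{\lambda x_1}\mathcal Tg\|_X\leq A_\lambda\|e^{\lambda x_1}g\|_Y\qquad\forall g\in Y.
\]

Let $W_L=\min(e^{\lambda x_1},e^{\lambda L})$. We apply the last bound to $F\one_{x_1\leq L}$, and its case $\lambda=0$ to $F\one_{x_1>L}$. With $A=A_\lambda+A_0$, we get, for every $R>0$,
\[
\|W_Lu\|_X\leq A\|W_LF\|_Y\leq A\|u\one_{x_1>R}\|_X^{p-1}\|W_Lu\|_X+Ae^{\lambda R}\|u\|_X^p.
\]
By \eqref{eq:tight}, the first term on the right can be absorbed for some $R$ independent of $L$. Letting $L\to+\infty$ gives $e^{\lambda x_1}u\in X$. The same holds in every direction, so
\begin{equation}\label{eq:decay}
e^{\lambda|x|}u\in X\quad\text{and}\quad e^{\lambda|x|}F\in Y\qquad\forall\lambda\geq0.
\end{equation}

\medskip\noindent
\textbf{Step 4: A weighted estimate that is uniform in $\lambda$.} Since $\sum_k|I_k|^{1/q}<+\infty$, \eqref{eq:decay} implies $e^{\lambda|x|}F\in L^1((0,1)\times\R^d)$ for all $\lambda$. It also implies that, for almost every $t$, $e^{\lambda|x|}u(t)\in L^1(\R^d)$ for all $\lambda$. The Fourier transforms of the three terms of \eqref{eq:two} are thus entire functions, and
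\[
\widehat u(t,\zeta)=i\int_0^te^{-i(t-s)\zeta\cdot\zeta}\widehat F(s,\zeta)\,ds=-i\int_t^1e^{-i(t-s)\zeta\cdot\zeta}\widehat F(s,\zeta)\,ds\qquad\forall\zeta\in\C^d.
\]
Let $\ell(t,x)=x_1-\alpha-\beta t$, with $\alpha,\beta\in\R$. We take $\zeta=\xi+i\lambda e_1$, and we use the first formula if $2\xi_1<\beta$ and the second one if $2\xi_1>\beta$. This gives
\[
(e^{\lambda\ell}u)(t)=\int_0^1\mu_{t-s}(D_1)e^{i(t-s)\Delta}(e^{\lambda\ell}F)(s)\,ds,
\]
where now
\[
\mu_\tau(\xi_1)=i\operatorname{sgn}(\tau)\,e^{i\tau\lambda^2}e^{\lambda\tau(2\xi_1-\beta)}\,\one_{\tau(2\xi_1-\beta)<0},\qquad\|\mu_\tau\|_{BV}\leq3.
\]
By \eqref{eq:lin},
\begin{equation}\label{eq:carleman}
\|e^{\lambda\ell}u\|_X\leq3C_d\,\|e^{\lambda\ell}F\|_Y\qquad\forall\lambda\geq0.
\end{equation}
By rotation, this holds for $\ell=x\cdot e-\alpha-\beta t$ with any unit vector $e$.

\medskip\noindent
\textbf{Step 5: Conclusion.} Let $R_*\in[0,+\infty]$ be the infimum of the numbers $R\geq0$ such that $u=0$ almost everywhere on $\{|x|>R\rho(t)\}$. Assume that $R_*>0$. Whether $R_*$ is finite or not, \eqref{eq:tight} provides $R\in(0,R_*)$ such that
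\[
3C_d\,\|u\one_{|x|>R\rho}\|_X^{p-1}\leq\tfrac12.
\]
Let $t\mapsto\alpha+\beta t$ be a tangent line to the concave function $R\rho$, and let $\ell=x\cdot e-\alpha-\beta t$. Then $\{\ell>0\}\subset\{|x|>R\rho\}$, and \eqref{eq:carleman} yields
\[
\|e^{\lambda\ell}u\|_X\leq\tfrac12\|e^{\lambda\ell}u\|_X+3C_d\|u\|_X^p.
\]
The left-hand side is finite by \eqref{eq:decay}, so it is bounded as $\lambda\to+\infty$. Hence $u=0$ almost everywhere on $\{\ell>0\}$. Countably many such sets cover $\{|x|>R\rho(t)\}$, which contradicts $R<R_*$. Therefore $R_*=0$, so that $u=0$ and $w=0$.
\end{proof}

{\small
\begin{thebibliography}{MRS13}

\bibitem[BG80]{BG80} H. Brezis and T. Gallouet. Nonlinear Schr\"odinger evolution equations. \emph{Nonlinear Anal.}, 4:677--681, 1980.

\bibitem[BGT03]{BGT03} N. Burq, P. G\'erard, and N. Tzvetkov. Two singular dynamics of the nonlinear Schr\"odinger equation on a plane domain. \emph{Geom. Funct. Anal.}, 13:1--19, 2003.

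\bibitem[BV07]{BV07} P. B\'egout and A. Vargas. Mass concentration phenomena for the $L^2$-critical nonlinear Schr\"odinger equation. \emph{Trans. Amer. Math. Soc.}, 359:5257--5282, 2007.

\bibitem[BW97]{BW97} J. Bourgain and W. Wang. Construction of blowup solutions for the nonlinear Schr\"odinger equation with critical nonlinearity. \emph{Ann. Scuola Norm. Sup. Pisa Cl. Sci.}, 25:197--215, 1997.

\bibitem[CK07]{CK07} R. Carles and S. Keraani. On the role of quadratic oscillations in nonlinear Schr\"odinger equations II. The $L^2$-critical case. \emph{Trans. Amer. Math. Soc.}, 359:33--62, 2007.

\bibitem[CR09]{CR09} J. Colliander and P. Rapha\"el. Rough blowup solutions to the $L^2$ critical NLS. \emph{Math. Ann.}, 345:307--366, 2009.

\bibitem[CW89]{CW89} T. Cazenave and F. B. Weissler. Some remarks on the nonlinear Schr\"odinger equation in the critical case. In \emph{Lecture Notes in Math.} 1394, pages 18--29. Springer, 1989.

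\bibitem[CW92]{CW92} T. Cazenave and F. B. Weissler. Rapidly decaying solutions of the nonlinear Schr\"odinger equation. \emph{Comm. Math. Phys.}, 147:75--100, 1992.

\bibitem[DKM15]{DKM15} T. Duyckaerts, C. E. Kenig, and F. Merle. Profiles for bounded solutions of dispersive equations, with applications to energy-critical wave and Schr\"odinger equations. \emph{Commun. Pure Appl. Anal.}, 14:1275--1326, 2015.

\bibitem[Dod15]{Dod15} B. Dodson. Global well-posedness and scattering for the mass critical nonlinear Schr\"odinger equation with mass below the mass of the ground state. \emph{Adv. Math.}, 285:1589--1618, 2015.

\bibitem[Gla77]{Gla77} R. T. Glassey. On the blowing up of solutions to the Cauchy problem for nonlinear Schr\"odinger equations. \emph{J. Math. Phys.}, 18:1794--1797, 1977.

\bibitem[GLB25]{GLB25} L. Gagnon and K. Le Balc'h. Control of blow-up profiles for the mass-critical focusing nonlinear Schr\"odinger equation on bounded domains. arXiv:2504.12901, 2025.

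\bibitem[God11]{God11} N. Godet. Blow-up in several points for the nonlinear Schr\"odinger equation on a bounded domain. \emph{Differential Integral Equations}, 24:505--517, 2011.

\bibitem[IK04]{IK04} A. D. Ionescu and C. E. Kenig. $L^p$ Carleman inequalities and uniqueness of solutions of nonlinear Schr\"odinger equations. \emph{Acta Math.}, 193:193--239, 2004.

\bibitem[Ker06]{Ker06} S. Keraani. On the blow up phenomenon of the critical nonlinear Schr\"odinger equation. \emph{J. Funct. Anal.}, 235:171--192, 2006.

\bibitem[KK26]{KK26} B. Kwak and S. Kwon. A universal bound on the blow-up rate for the focusing mass-critical nonlinear Schr\"odinger equation. arXiv:2602.21968, 2026.

\bibitem[KPV03]{KPV03} C. E. Kenig, G. Ponce, and L. Vega. On unique continuation for nonlinear Schr\"odinger equations. \emph{Comm. Pure Appl. Math.}, 56:1247--1262, 2003.

\bibitem[KTV09]{KTV09} R. Killip, T. Tao, and M. Visan. The cubic nonlinear Schr\"odinger equation in two dimensions with radial data. \emph{J. Eur. Math. Soc.}, 11:1203--1258, 2009.

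\bibitem[MaR18]{MaR18} Y. Martel and P. Rapha\"el. Strongly interacting blow up bubbles for the mass critical nonlinear Schr\"odinger equation. \emph{Ann. Sci. \'Ec. Norm. Sup\'er.}, 51:701--737, 2018.

\bibitem[Mer90]{Mer90} F. Merle. Construction of solutions with exactly $k$ blow-up points for the Schr\"odinger equation with critical nonlinearity. \emph{Comm. Math. Phys.}, 129:223--240, 1990.

\bibitem[Mer92]{Mer92} F. Merle. On uniqueness and continuation properties after blow-up time of self-similar solutions of nonlinear Schr\"odinger equation with critical exponent and critical mass. \emph{Comm. Pure Appl. Math.}, 45:203--254, 1992.

\bibitem[MR05]{MR05} F. Merle and P. Rapha\"el. Profiles and quantization of the blow up mass for critical nonlinear Schr\"odinger equation. \emph{Comm. Math. Phys.}, 253:675--704, 2005.

\bibitem[MRS13]{MRS13} F. Merle, P. Rapha\"el, and J. Szeftel. The instability of Bourgain--Wang solutions for the $L^2$ critical NLS. \emph{Amer. J. Math.}, 135:967--1017, 2013.

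\bibitem[MV98]{MV98} F. Merle and L. Vega. Compactness at blow-up time for $L^2$ solutions of the critical nonlinear Schr\"odinger equation in 2D. \emph{Internat. Math. Res. Notices}, (8):399--425, 1998.

\bibitem[NX26]{NX26} J. Niu and S. Xiang. Small-time global controllability of NLS on torus with localized internal control. arXiv:2612.33071, 2026.

\bibitem[PR07]{PR07} F. Planchon and P. Rapha\"el. Existence and stability of the log-log blow-up dynamics for the $L^2$-critical nonlinear Schr\"odinger equation in a domain. \emph{Ann. Henri Poincar\'e}, 8:1177--1219, 2007.

\bibitem[Rap05]{Rap05} P. Rapha\"el. Stability of the log-log bound for blow up solutions to the critical non linear Schr\"odinger equation. \emph{Math. Ann.}, 331:577--609, 2005.

\bibitem[TVZ08]{TVZ08} T. Tao, M. Visan, and X. Zhang. Minimal-mass blowup solutions of the mass-critical NLS. \emph{Forum Math.}, 20:881--919, 2008.

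\bibitem[Wei83]{Wei83} M. I. Weinstein. Nonlinear Schr\"odinger equations and sharp interpolation estimates. \emph{Comm. Math. Phys.}, 87:567--576, 1983.

\end{thebibliography}
}

\end{document}
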